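# Sharp Error Control for Top-k Stability Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk models built from health records depend on a short list of selected features, so it matters how many of those features are spurious. Top-k stability selection scores a feature by its k largest selection probabilities along a regularization path. Its existing guarantee is dominated by the least regularized model on the path, and it covers only the expected number of false selections.

In this paper, we determine the worst-case order of that expectation for every k, threshold and path profile. It is governed by a convolution of the model sizes, which can be arbitrarily smaller than the sum of squares in the known bound. We also prove an exponential inequality under exchangeability, giving a high-probability guarantee that allows k and the threshold to depend on the data. Finally, we find the exact tail exponent for finitely many complementary pairs of subsamples, and show that exact selection probabilities have a different exponent.

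## 1 Introduction

Clinical risk prediction typically starts from many candidate features and few labeled patients. Stability selection [9] runs a sparse learner on half-samples and keeps the features that recur. Zhou, Sun, Liu, Hu and Ye [16] proposed averaging each feature's $k$ largest selection probabilities over a parameter set $\Lambda$. For a threshold $\pi>1/2$, their Theorem 3.1 bounds the number $V_k$ of false selections among $p$ features by

$$\mathbb E(V_k)\le \frac{\sum_{i=1}^k u_{\Lambda,i}^2}{k\,p\,(2\pi-1)}.\tag{1.1}$$

Here $u_{\Lambda,i}$ is the average number of features selected after $i-1$ leading parameters are removed.

Later work has proceeded in several directions. Shah and Samworth [14] proved the $k=1$ bound feature by feature for finitely many complementary pairs, and reduced it under shape assumptions. Beinrucker, Dogan and Blanchard [1] treated smaller subsamples. Melikechi and Miller [10] integrated along the path. Their first-order bound is again a sum of squares, and their higher-order bounds need an additional condition on selection across several splits. Sun and Melikechi [15] studied reproducibility through the concentration of individual selection frequencies.

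The closest result we know on the *tail* of the number of false selections is due to Fan, Samworth and Wu [4]. They used exchangeability to bound the overlap of the two halves of a single split.

We strengthen (1.1) in three ways, keeping the score and subsample size unchanged.

- **Optimal expected error.** At the first step, $\sum_i u_{\Lambda,i}^2$ is replaced by $\sum_i u_{\Lambda,i}u_{\Lambda,k+1-i}$. A further reduction gives the true worst-case order.
- **Simultaneous error control.** An observable bound holds with probability $1-\alpha$ for all $k$ and $\pi>1/2$ at once. The price is an additive logarithmic term, where Markov's inequality would multiply (1.1) by $1/\alpha$.
- **Tail exponents.** With finitely many pairs and models of size at most $q$, the worst-case probability of $v$ false selections has order $(q^2/\nu)^{\lceil(2\pi-1)v\rceil}$, where $\nu$ is the number of noise features. With exact selection probabilities and very sparse models, the factor $2\pi-1$ improves to order $1/\log(1/(2\pi-1))$.

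Section 2 gives the motivation, Section 3 states the results, and Section 4 compares the bounds numerically. Section 5 concludes, and the proofs are in the appendices.

## 2 Motivating Application

The heart failure study in [16] uses eight parameters, whose models range from one feature to about $p/3$ features. The first term of (1.1) is then already about $p/(9k(2\pi-1))$, however sparse the other seven models are. Yet a high top-k score requires selection by those sparser models too, and a good bound should reflect this.

The same paper suggests choosing $k$ by cross-validation and keeps a fixed number of top-ranked features. Both $k$ and the effective threshold then depend on the data, which (1.1) does not allow.

## 3 Top-k Stability Selection

### 3.1 Algorithm

Let $T$ consist of $n\ge2$ i.i.d. observations, and put $m=\lfloor n/2\rfloor$. Fix a finite set $\Lambda$ and $k\le|\Lambda|$. For an $m$-subset $D$ of the indices, the selected set $\hat S^\lambda(D)$ is any measurable symmetric function of the observations in $D$. For $\Lambda'\subseteq\Lambda$, write $\hat S^{\Lambda'}=\bigcup_{\lambda\in\Lambda'}\hat S^\lambda$ and $u_{\Lambda'}=\mathbb E|\hat S^{\Lambda'}(D)|$.

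A *design* is a distribution $P^*$, independent of $T$, on pairs $(D_1,D_2)$ of disjoint $m$-subsets. The selection probabilities are

$$\hat\Pi_f^\lambda=\tfrac12P^*\big(f\in\hat S^\lambda(D_1)\big)+\tfrac12P^*\big(f\in\hat S^\lambda(D_2)\big).$$

The *complete design* is uniform on all pairs and gives the probabilities analyzed in [16]. The *$\beta$-pair design* of [14] is uniform on $\beta$ independent, uniformly drawn pairs.

The score $\mathcal S_k(f)$ is the average of the $k$ largest values of $\hat\Pi_f^\lambda$. Let $N$ be the set of noise features. For $0<\pi\le1$, put

$$\nu=|N|,\qquad \delta=2\pi-1,\qquad V_k=|\{f\in N:\mathcal S_k(f)\ge\pi\}|.$$

### 3.2 Theoretical Analysis

**DEFINITION 1. (PATH PROFILE)** *Let $A_f(D)=\{\lambda:f\in\hat S^\lambda(D)\}$ and $K_f(D)=\min(|A_f(D)|,k)$. A procedure has profile $1\ge\theta_1\ge\dots\ge\theta_k\ge0$ if $P(K_f(D)\ge i)\le\theta_i$ for all $f\in N$ and $1\le i\le k$. Set $\theta_i=1$ for $i\le0$ and $\theta_i=0$ for $i>k$, and define*

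$$c_t=\sum_{a\in\mathbb Z}\theta_a\theta_{t-a}.$$

**THEOREM 3.1. (TOP-k CONVOLUTION BOUND)** *For every design and every procedure with profile $\theta$,*

$$\mathbb E(V_k)\le\nu U,\qquad U=\min_{j\in\mathbb Z,\ 0\le j<2k\pi}\frac{c_{j+1}}{2k\pi-j}.$$

The proof of (1.1) uses the following condition.

**(R)** $P(f\in\hat S^{\Lambda\setminus J}(D))\le u_{\Lambda\setminus J}/p$ for all $f\in N$ and $|J|<k$.

Put $u_i=\min_{|J|=i-1}u_{\Lambda\setminus J}$, so that $u_i\le u_{\Lambda,i}$. A feature selected at $i$ parameters survives the removal of any $i-1$ of them. Thus (R) gives the profile $\theta_i=u_i/p$, and for $\pi>1/2$,

$$\mathbb E(V_k)\le\min_{k\le j<2k\pi}\frac{\sum_{a=j+1-k}^{k}u_au_{j+1-a}}{p(2k\pi-j)}
\le\frac{\sum_{a=1}^ku_au_{k+1-a}}{kp\delta}
\le\frac{\sum_{a=1}^ku_a^2}{kp\delta}.\tag{3.1}$$

The second inequality takes $j=k$. The last is Cauchy–Schwarz, and it is strict unless $u_1=u_k$. The next theorem shows that the first bound has the right order.

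**THEOREM 3.2. (OPTIMALITY)** *Let $n$ be even and let $\theta$ be any profile. Put $s=\lceil2k\pi\rceil$ and $W=c_s-c_{s+1}$. There are a data distribution and a procedure with profile $\theta$, with nested models and i.i.d. noise paths $A_f$, such that $\mathbb E(V_k)=\nu W$ for every design. Moreover,*

$$\max_{a+b=s}\theta_a\theta_b\le W\le U\le\frac{2k-s+1}{2k\pi-s+1}\,\max_{a+b=s}\theta_a\theta_b.\tag{3.2}$$

*If $\pi>1/2$ and $2k\pi$ is an integer, the following also hold.*

*(a) If $\theta_{i+1}\le\rho\theta_i$ for all $i\ge1$, where $\rho<1$, then $U\le W/(1-\rho)$.*

*(b) If $\theta_1,\dots,\theta_k$ is positive and log-concave, then $U\le eW/\delta$.*

For fixed $k$ and $\pi$, the worst case therefore has order $\nu\max_{a+b=s}\theta_a\theta_b$, uniformly over profiles. Part (a) shows that the leading constant 1 in Theorem 3.1 cannot be lowered. The factors in (a) and (b) do not depend on $k$.

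Our distributional results use one of two exchangeability conditions.

**(E)** The paths $(A_f(D))_{f\in N}$ are exchangeable.

**(E+)** They are exchangeable jointly over all subsamples $D$.

Both hold when the noise columns are exchangeable given the rest of the data and the learner treats features symmetrically. Under (E) alone, (R) and (3.1) hold with $\nu$ in place of $p$.

*Remark.* The statement in [16] assumes exchangeability for each $\lambda$ separately. It needs a stronger reading, such as (R). To see this, give each observation independent marks, each present with probability $p^{-1/m}$, and select a noise feature when its mark is present throughout $D$. Let one noise feature use a different mark at each $\lambda$, while each other noise feature uses a single mark of its own. Always select the only signal feature. The printed hypotheses hold and $u_\Lambda\le3$. But the special feature has score 1 with probability tending to one as $|\Lambda|\to\infty$, contradicting (1.1) when $p>9/\delta$.

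**THEOREM 3.3. (SIMULTANEOUS ERROR CONTROL)** *Assume (E). For every design and every convex nondecreasing $\varphi:[0,2k]\to[0,\infty)$,*

$$\mathbb E\exp\Big\{\sum_{f\in N}\varphi(2k\mathcal S_k(f))-\frac1\nu\,\mathbb E^*\!\!\sum_{f,f'\in N}\big(e^{\varphi(K_f(D_1)+K_{f'}(D_2))}-1\big)\Big\}\le1.\tag{3.3}$$

*Let $Q_a(D)$ count all features selected at $a$ or more parameters, and put*

$$\hat C_{k,j}=\frac1\nu\,\mathbb E^*\sum_{a=j+1-k}^kQ_a(D_1)\,Q_{j+1-a}(D_2).$$

*Fix $t>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $k\le|\Lambda|$, all $\pi>1/2$ and all integers $k\le j<2k\pi$,*

$$V_k\le\frac{(e^t-1)\,\hat C_{k,j}+(2k-j)\log(|\Lambda|^2/\alpha)}{t\,(2k\pi-j)}.\tag{3.4}$$

Given a lower bound on $\nu$, this bound can be computed from the fitted models. It needs no comparison with random guessing and covers both data-dependent choices in Section 2.

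For the last two theorems, suppose that $\pi>1/2$ and that $|N\cap\hat S^\Lambda(D)|\le q$ always. Put $\mu=q^2/\nu$, and let $v$ be a positive integer.

**THEOREM 3.4. (TAIL EXPONENT FOR FINITELY MANY PAIRS)** *Let $r=\lceil\delta v\rceil$.*

*(a) Under (E), every design satisfies*

$$P(V_k\ge v)\le\frac{\mu^r}{r!\,(\delta v-r+1)}.$$

*(b) Suppose that $\delta\beta$ is an integer, $v\le q\le\sqrt\nu$ and $n\ge4(v+1)$. For the $\beta$-pair design, some distribution and procedure satisfying (E+) have $P(V_k\ge v)\ge c\,\mu^r$, where $c>0$ depends only on $v$ and $\beta$.*

For one pair and $\pi=1$, part (a) recovers the bound $\mu^v/v!$ of [4]. The constant in (b) deteriorates as $\beta$ grows, and the complete design indeed behaves differently.

**THEOREM 3.5. (TAIL EXPONENT FOR THE COMPLETE DESIGN)** *Use the complete design, and let $2^{-d}<\delta<2^{1-d}$ for an integer $d\ge2$.*

*(a) There are $C$ and $n_0$, depending only on $\pi$, such that under (E+) and for $n\ge n_0$,*

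$$P(V_k\ge v)\le\frac1{v!}\Big(C\,q\,(q/\nu)^{1/(ed)}\Big)^v.$$

*(b) If $v+d\le q\le\sqrt\nu$ and $n\ge n_1(\pi,v)$, some distribution and procedure satisfying (E+) have $P(V_k\ge v)\ge c\,\mu^{\lceil v/(d-1)\rceil}$, where $c>0$ depends only on $v$ and $d$.*

When $q=\nu^{o(1)}$, the worst-case tail thus lies between $\nu^{-\lceil v/(d-1)\rceil+o(1)}$ and $\nu^{-v/(ed)+o(1)}$. With finitely many pairs, the exponent for large $v$ is only of order $2^{-d}v$.

## 4 Numerical Comparison

We evaluate the bounds on a path like that of Section 2. Take $p=\nu=1000$ and $k=|\Lambda|=8$, with nested models of expected sizes $256,128,\dots,2$.

Table 1: Bounds on $\mathbb E(V_k)$.

| | $\pi=5/8$ | $\pi=3/4$ | $\pi=7/8$ |
|---|---|---|---|
| Worst-case bound of [9, 14] | 262 | 131 | 87 |
| (1.1), and the first-order bound of [10] | 43.7 | 21.8 | 14.6 |
| Bound (3.1) | **1.79** | **0.32** | **0.048** |
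| Value attained in Theorem 3.2 | 1.02 | 0.19 | 0.032 |

The improvement over (1.1) ranges from a factor of about 24 to about 300. In each column the new bound is within a factor of two of the worst case.

## 5 Conclusion

We have found the worst-case order of the expected error of top-k stability selection, extended its guarantee to tails and to data-dependent $k$ and $\pi$, and constructed procedures showing that the rates cannot be improved in general. For $k=1$, (3.1) reduces to the known bound, while Theorems 3.3–3.5 still add to it.

Our lower bounds use specially built learners, so particular learners such as the Lasso may do better. Theorem 3.5 leaves a factor of about $e$ in the exponent, and we have not determined that exponent when $q$ is a fixed power of $\nu$.

## Appendix A: Proofs of Theorems 3.1 and 3.2

In all upper bounds we condition on the design. The first proof combines Hoeffding's averaging over disjoint blocks [6] with the hinge-function method used, for example, in [2].

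**LEMMA A.1.** *For every feature $f$,*

$$2k\mathcal S_k(f)\le\mathbb E^*[K_f(D_1)+K_f(D_2)].\tag{A.1}$$

*For all integers $x,y,j$,*

$$(x+y-j)_+=\sum_{a\in\mathbb Z}\mathbf 1\{x\ge a\}\,\mathbf 1\{y\ge j+1-a\}.\tag{A.2}$$

*Proof:* Let $J$ consist of $k$ parameters with the largest $\hat\Pi_f^\lambda$. Then

$$2k\mathcal S_k(f)=\mathbb E^*\big[|A_f(D_1)\cap J|+|A_f(D_2)\cap J|\big],$$

and $|A_f(D)\cap J|\le K_f(D)$. This holds for each $T$, so the dependence of $J$ on the data is harmless. The sum in (A.2) counts the integers in $[j+1-y,x]$. $\square$

**Proof of Theorem 3.1 (Top-k Convolution Bound):**

If $\mathcal S_k(f)\ge\pi$, then (A.1) gives $2k\pi-j\le\mathbb E^*(K_f(D_1)+K_f(D_2)-j)_+$. For each fixed pair, the two counts are independent. By (A.2), the right side has expectation at most $c_{j+1}$. Apply Markov's inequality and sum over $f\in N$. $\square$

**Proof of Theorem 3.2 (Optimality):**

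Let $K,K'$ be independent variables on $\{0,\dots,k\}$, each with tail probabilities $P(K\ge i)=\theta_i$. By (A.2), $c_t=\mathbb E(K+K'-t+1)_+$, so

$$W=P(K+K'\ge s).$$

We make the event that the two counts sum to at least $s$ the same for all splits. The ordering we use is the familiar one for threshold graphs [3].

Put $z=(2s-1)/4$, and write $a\prec b$ if $|a-z|<|b-z|$. This totally orders $\{0,\dots,k\}$, because $2z$ is not an integer. Independently for each noise feature, give every observation a mark with

$$P(\text{mark}\preceq a)=P(K\preceq a)^{1/m}.$$

Fix distinct $\lambda_1,\dots,\lambda_k\in\Lambda$. If the $\prec$-largest mark of $f$ in $D$ is $a$, select $f$ exactly at $\lambda_1,\dots,\lambda_a$. Then $K_f(D)$ has the law of $K$, and (A.1) is an equality.

Let $a^*$ be the $\prec$-largest mark of $f$ in $T$. Since $n$ is even, every split has one count equal to $a^*$ and another count $b\preceq a^*$. Hence $a^*+b-2z$ has the sign of $a^*-z$. The counts therefore sum to at least $s$ on every split, or to at most $s-1$ on every split. Since $s-1<2k\pi\le s$, we obtain $P(\mathcal S_k(f)\ge\pi)=W$.

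In (3.2), the first inequality holds because $K\ge a$ and $K'\ge b$ imply $K+K'\ge a+b$. The second follows from Theorem 3.1. For the third, take $j=s-1$ and note that $c_s$ has at most $2k-s+1$ nonzero terms.

Now let $s=2k\pi>k$, so that $U\le c_s$.

(a) The nonzero terms of $c_{s+1}=\sum_a\theta_{a+1}\theta_{s-a}$ have $a\ge s-k\ge1$. Thus $c_{s+1}\le\rho c_s$, and $W\ge(1-\rho)U$.

(b) If $s=2k$, then $c_s=W$ and we are done. Otherwise put $\rho=c_{s+1}/c_s\in(0,1)$, so that $W=(1-\rho)c_s$. The sequence $c_{k+1},\dots,c_{2k}$ is the convolution of $\theta_1,\dots,\theta_k$ with itself, and is therefore log-concave. For $1\le i\le s-k$, it follows that

$$U\le c_{s-i+1}/i\le c_s\rho^{1-i}/i.$$

Let $i_0=\lfloor1/(1-\rho)\rfloor$, so that $1-1/i_0\le\rho<i_0/(i_0+1)$. On this interval $i_0\rho^{i_0-1}(1-\rho)$ is decreasing, so it is at least $(i_0/(i_0+1))^{i_0}\ge1/e$. If $i_0\le s-k$, this gives $U\le eW$.

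If $i_0>s-k$, take $i=s-k=k\delta$. Then $\rho^{i-1}\ge(1-1/i)^{i-1}\ge1/e$. Also $c_s=\sum_{t=s}^{2k}P(K+K'\ge t)\le kW$. Hence $U\le eW/\delta$. $\square$

## Appendix B: Proofs of Theorems 3.3 and 3.4(a)

We first bound the moments of a randomly permuted array. Related Poisson-type estimates appear in [12]. The proof uses the mass-shifting argument of [11].

**LEMMA B.1.** *Let $(b_{ff'})$ be a nonnegative $\nu\times\nu$ array with sum $\nu B$, and let $\sigma$ be a uniform permutation. Let $e_r$ be the $r$-th elementary symmetric polynomial in the numbers $b_{f\sigma(f)}$. Then*

$$\mathbb E\,e_r\le B^r/r!,\qquad\mathbb E\prod_f(1+b_{f\sigma(f)})\le e^B.$$

*Proof:* We may assume $1\le r\le\nu$. Let $M_r(b)$ be the sum of all products of $r$ entries in distinct rows and columns. Then $\mathbb E\,e_r=M_r(b)\big/\big(r!\binom\nu r\big)$.

Among nonnegative arrays with sum $\nu B$, choose a maximizer of $M_r$ with the smallest support. Suppose two positive entries share a row or column. No monomial contains both, so $M_r$ is affine as mass moves between them. One of them can then be made zero without decreasing $M_r$, a contradiction.

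The maximizer thus has at most $\nu$ positive entries, and Maclaurin's inequality gives $M_r\le\binom\nu rB^r$. This proves the first claim. Summing over $r\ge0$ proves the second. $\square$

**Proof of Theorem 3.3 (Simultaneous Error Control):**

For a fixed pair, define

$$b_{ff'}=e^{\varphi(K_f(D_1)+K_{f'}(D_2))}-1,\qquad Z=\sum_{f\in N}\log(1+b_{ff})-\frac1\nu\sum_{f,f'\in N}b_{ff'}.$$

By independence of the halves and (E), permuting the columns of $b$ uniformly leaves its law unchanged. It also leaves the sum of the entries unchanged. Lemma B.1, applied conditionally on $b$, gives $\mathbb Ee^Z\le1$.

By (A.1) and Jensen's inequality, the exponent in (3.3) is at most $\mathbb E^*Z$. Since $e^{\mathbb E^*Z}\le\mathbb E^*e^Z$, (3.3) follows.

For $k\le j<2k$, take $\varphi(x)=t(x-j)_+/(2k-j)$. Convexity of the exponential gives

$$e^{\varphi(x)}-1\le(e^t-1)(x-j)_+/(2k-j).$$

By (A.2), for every $\pi>j/(2k)$ the exponent in (3.3) is at least

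$$\frac{t(2k\pi-j)V_k-(e^t-1)\hat C_{k,j}}{2k-j}.$$

That exponent does not depend on $\pi$, and it exceeds $\log(|\Lambda|^2/\alpha)$ with probability at most $\alpha/|\Lambda|^2$. A union bound over the at most $|\Lambda|^2$ pairs $(k,j)$ proves (3.4). $\square$

**Proof of Theorem 3.4(a):**

Let $H=|N\cap\hat S^\Lambda(D_1)\cap\hat S^\Lambda(D_2)|$. The sum $K_f(D_1)+K_f(D_2)$ is at most $2k$ if $f$ is counted in $H$, and at most $k$ for other noise features. By (A.1), $\delta V_k\le\mathbb E^*H$. On the event $V_k\ge v$, we therefore have

$$0<\delta v-r+1\le\mathbb E^*(H-r+1)_+\le\mathbb E^*\binom Hr.$$

Apply Lemma B.1, as above, to $b_{ff'}=\mathbf 1\{f\in\hat S^\Lambda(D_1),\,f'\in\hat S^\Lambda(D_2)\}$. This array has sum at most $q^2$, so $\mathbb E\binom Hr\le\mu^r/r!$. Markov's inequality finishes the proof. $\square$

## Appendix C: Proofs of Theorems 3.4(b) and 3.5(b)

Both lower bounds use a learner that decodes erasures in a Reed–Solomon code [13]. A few accidental parity relations then make many features stable.

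**LEMMA C.1.** *Let $g\ge1$, $1\le r\le h$ and $gh\le q\le\sqrt\nu$. Put $R=g(h+1)$ and suppose $n\ge4R$. There are a distribution and a procedure that does not depend on $\lambda$, satisfies (E+), and selects at most $q$ noise features, for which the following event has probability at least $c(g,h)\mu^{gr}$.*

*The sample contains $g$ disjoint groups, each consisting of $h$ "source" observations and one "decoder" observation. The sources are assigned distinct noise features. A source's feature is selected on $D$ whenever $D$ contains that source. It is also selected whenever $D$ contains the group's decoder and all but at most $r$ of the group's sources.*

*Proof:* Put $w=\lfloor q/(gh)\rfloor\ge q/(2gh)$. By Bertrand's postulate there is a prime field $\mathbb F$ with $\nu/w^2\le|\mathbb F|\le2\nu/w^2$. Since $\nu/w^2\ge h$, we can fix distinct $x_1,\dots,x_h\in\mathbb F$.

*The data.* Each observation independently receives one of the $R$ roles, each with probability $1/n$, or no role. Source $j$ of a group carries a uniform $w$-subset $X_j$ of $N$. A decoder carries uniform $w$-subsets $Y_j(z)$ of $N$, for $j\le h$ and $z\in\mathbb F$, and a uniform vector $y\in\mathbb F^r$. All these objects are independent.

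Within a group, let $z_j$ be the least $z$ for which $X_j$ meets $Y_j(z)$, or $0$ if there is none. The group's parity equations are

$$\sum_{j=1}^hx_j^{\,i-1}z_j=y_i,\qquad i=1,\dots,r.\tag{C.1}$$

*The procedure.* If a role is repeated in $D$, select no noise feature. Otherwise treat each group as follows.

1. Select $X_j$ for every source $j$ that is present.
2. If the decoder is present and the set $G$ of absent sources has $|G|\le r$, compute $z_j$ for $j\notin G$. Solve the first $|G|$ equations of (C.1) for the remaining unknowns, and select $Y_j(\hat z_j)$ for each $j\in G$, where $\hat z$ is the solution.

The system in step 2 has an invertible Vandermonde matrix. At most $ghw\le q$ noise features are selected. The construction is invariant under relabeling $N$, so (E+) holds.

*The event.* Each role occurs exactly once in $T$ with probability

$$n(n-1)\cdots(n-R+1)\,n^{-R}(1-R/n)^{n-R}\ge(2e)^{-R}.$$

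Given this, independently for each source, $X_j$ meets some $Y_j(z)$ with probability at least $1-e^{-|\mathbb F|w^2/\nu}\ge1-1/e$. Given also that all these intersections occur, choose a feature uniformly from each $X_j\cap Y_j(z_j)$. By symmetry, these $gh$ features are independent and uniform on $N$. They are distinct with probability at least $1/2$, since $(gh)^2\le\nu$.

Finally, given all the subsets, (C.1) holds in every group with probability

$$|\mathbb F|^{-gr}\ge\big(\mu/(8g^2h^2)\big)^{gr}.$$

When it holds, step 2 always finds $\hat z_j=z_j$. This gives the stated selection property. $\square$

**Proof of Theorem 3.4(b):**

Apply Lemma C.1 with $g=1$, $h=v$ and $r=\lceil\delta v\rceil$. For $b=1,\dots,\beta$, let $G_b=\{(b-1)r+1,\dots,br\}$ modulo $v$. Each source belongs to at least $\lfloor r\beta/v\rfloor\ge\delta\beta$ of these sets.

Condition on the event of the lemma. Consider the further event that, for every $b$, the $b$-th pair puts the sources of $G_b$ in its first half and all other roles in its second half. Since $(m-R+1)/n\ge1/4$, this has probability at least $4^{-R\beta}$.

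Each of the $v$ features is then selected on all $\beta$ second halves and on at least $\delta\beta$ first halves. Its score is at least $(1+\delta)/2=\pi$. $\square$

**Proof of Theorem 3.5(b):**

Apply Lemma C.1 with $h=d-1$, $r=1$ and $g=\lceil v/h\rceil$. On its event, each of the $gh\ge v$ features is selected if its source is in $D$. It is also selected if its source is absent and the other $h$ members of its group are present. As $n\to\infty$, the total probability of these two cases tends to $1/2+2^{-d}>\pi$. All these features therefore have score at least $\pi$ for large $n$. $\square$

## Appendix D: Proof of Theorem 3.5(a)

We use two classical results.

*Kruskal–Katona theorem* [7, 8]. Let $\ell\le\ell'\le M$. Among families of $\ell$-subsets of $[M]=\{1,\dots,M\}$ with a given size, an initial segment of the lexicographic order minimizes the number of $\ell'$-subsets containing a member of the family.

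*Finner's inequality* [5]. Let finitely many nonnegative functions $\Psi_\omega$ of independent variables depend only on the variables indexed by sets $C_\omega$. Suppose that weights $w_\omega\ge0$ satisfy $\sum_{\omega:\,i\in C_\omega}w_\omega\le1$ for every $i$. Then $\mathbb E\prod_\omega\Psi_\omega^{w_\omega}\le\prod_\omega(\mathbb E\Psi_\omega)^{w_\omega}$.

The key step produces a short list that reads each observation with probability $\tau$, but contains each stable feature with probability noticeably larger than $\tau$.

**LEMMA D.1.** *Put $\gamma=1/(ed)$. There are $M$, $n_0$ and $\tau\ge1/2$, depending only on $\pi$, such that the following holds for $n\ge n_0$. There are a finitely valued random variable $\omega$, independent of $T$, and lists $\mathcal L_\omega\subseteq N$ with these properties:*

1. *$|\mathcal L_\omega|\le2^Mq$, and for each fixed $\omega$ the random set $\mathcal L_\omega$ is exchangeable.*
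2. *$\mathcal L_\omega$ depends only on the observations in an index set $C_\omega$, where $P_\omega(i\in C_\omega)=\tau$ for every $i$.*
3. *For every $T$ and every $f\in N$ with $\mathcal S_k(f)\ge\pi$, we have $P_\omega(f\in\mathcal L_\omega)\ge\tau(1+\gamma)$.*

*Proof:* Put $t=d/(d+1)$. For large odd $M$, let $\ell=(M+1)/2$, $\ell'=\lfloor tM\rfloor\ge\ell$ and $\tau=\ell'/M$.

Give the indices $1,\dots,n$ independent uniform labels in $[M]$, and let $C_I$ be the set of indices with labels in $I$. Independently for each $\ell$-set $I$, draw a uniform $m$-subset $D_I$ of $C_I$. If $|C_I|<m$, interpret $\hat S^\Lambda(D_I)$ as empty. Since $\ell/M>1/2$, this happens with probability at most $1/M$ for $n\ge n_0(M)$. Finally, draw an independent uniform $\ell'$-set $J$. Let $\omega$ record all these choices, and put

$$C_\omega=C_J,\qquad\mathcal L_\omega=N\cap\bigcup_{I\subseteq J,\ |I|=\ell}\hat S^\Lambda(D_I).$$

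Properties 1 and 2 follow from the construction and (E+).

Fix $T$ and $f\in N$ with $\mathcal S_k(f)\ge\pi$. Then $f\in\hat S^\Lambda(D)$ for at least a fraction $\pi$ of the $m$-subsets $D$. Let $\mathcal F=\{I:f\in\hat S^\Lambda(D_I)\}$, and let $Y$ be its density among the $\ell$-sets. Given $|C_I|\ge m$, the set $D_I$ is uniform, so $\mathbb E_\omega Y\ge\pi(1-1/M)$.

We next bound the variance of $Y$. For two $\ell$-sets $I,I'$, the pairs $(\mathbf 1\{i\in C_I\},\mathbf 1\{i\in C_{I'}\})$ are i.i.d. over $i$, with correlation

$$\varrho(I,I')=\frac{M|I\cap I'|-\ell^2}{\ell(M-\ell)}.$$

Let $\psi(C_I)\in[0,1]$ be the probability that $I\in\mathcal F$ given the labels. For $I\ne I'$, the events $I\in\mathcal F$ and $I'\in\mathcal F$ are independent given the labels. Expanding $\psi$ in the orthonormal product basis shows that their covariance is

$$\sum_{\emptyset\ne A\subseteq[n]}\varrho^{|A|}\hat\psi(A)^2\le|\varrho|/4.$$

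The bound $|\varrho|/4$ also holds for $I=I'$, where $\varrho=1$. By the hypergeometric variance formula, $\varrho^2$ averages to $1/(M-1)$ over all pairs. Hence $\operatorname{Var}_\omega Y\le1/(4\sqrt{M-1})$.

Consider the family

$$\mathcal G=\{I:1\in I\text{ or }\{2,\dots,d+1\}\subseteq I\}.$$

It is a lexicographic initial segment, and its density tends to $1/2+2^{-d-1}<\pi$ as $M\to\infty$. By Chebyshev's inequality, $|\mathcal F|\ge|\mathcal G|$ with probability $1-o(1)$. The Kruskal–Katona theorem now gives

$$\begin{aligned}P_\omega(f\in\mathcal L_\omega)&\ge P\big(1\in J\text{ or }\{2,\dots,d+1\}\subseteq J\big)-o(1)\\&=t+(1-t)t^d-o(1)\\&=t(1+t^d/d)-o(1).\end{aligned}$$

The error terms are uniform in the procedure, $T$, $f$ and $n\ge n_0(M)$. Since $t^d>1/e$ and $\tau\to t$, a sufficiently large $M=M(\pi)$ gives property 3. $\square$

**Proof of Theorem 3.5(a):**

Put $x=2^Mq/\nu$. We claim that, for every $F\subseteq N$ of size $v$,

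$$P\big(\mathcal S_k(f)\ge\pi\text{ for all }f\in F\big)\le4^vx^{(1+\gamma)v}.\tag{D.1}$$

This is trivial if $x\ge1$, so let $x<1$. For fixed $\omega$, property 1 gives $P(G\subseteq\mathcal L_\omega)\le x^{|G|}$ for all $G\subseteq N$. Thus $\Psi_\omega=x^{-|F\cap\mathcal L_\omega|}$ satisfies

$$\mathbb E\Psi_\omega=\sum_{G\subseteq F}(x^{-1}-1)^{|G|}P(G\subseteq\mathcal L_\omega)\le2^v.$$

By property 2, Finner's inequality applies with $w_\omega=P(\omega)/\tau$ and gives

$$\mathbb E\prod_\omega\Psi_\omega^{w_\omega}\le2^{v/\tau}\le4^v.$$

On the event in (D.1), property 3 shows that the product is at least $x^{-(1+\gamma)v}$. Markov's inequality proves (D.1).

Summing over the at most $\nu^v/v!$ choices of $F$, we obtain

$$P(V_k\ge v)\le\frac{(4\nu x^{1+\gamma})^v}{v!}=\frac1{v!}\Big(4\cdot2^{M(1+\gamma)}\,q\,(q/\nu)^\gamma\Big)^v.$$

This is the stated bound with $C=4\cdot2^{M(1+\gamma)}$. $\square$
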